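# Revisiting High-Confidence Stochastic Approximation from a Single-Trajectory Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of stochastic approximation (SA) can have heavy tails. Known sub-Gaussian guarantees under multiplicative or heavy-tailed noise therefore build the failure probability $\delta$ into the run. We determine how much confidence can be extracted afterwards from one plain trajectory whose step sizes do not depend on $\delta$, assuming only finite variance.

For contractions with gap $\mu$ and noise level $\sigma$, one $n$-step schedule can deliver small errors $\varepsilon_j$ at failure probabilities $e^{-2^j}$ if and only if $\sum_j 2^j\sigma^2/(\mu\varepsilon_j)^2\lesssim n$, up to an exponentially small transient. Necessity holds for every estimator computed from the trajectory. The price of not knowing $\delta$ is thus a factor $(\log\log(1/\delta))^{1/2+o(1)}$.

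This price disappears for smooth operators. For linear SA with any mean-square contractive step size, a median of block averages attains a dimension-free Gaussian deviation bound over the optimal range of $\delta$.

## 1 Introduction

Stochastic approximation (Robbins and Monro, 1951) finds a fixed point from noisy evaluations of an operator. It underlies stochastic gradient descent, temporal-difference (TD) learning and Q-learning. Its mean-square theory needs only finite variance. One would like an equally general guarantee of error $\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$.

The iterates do not provide one. With a fixed step size, linear SA can have polynomial tails even for bounded data (Durmus et al., 2021). With standard decreasing steps, multiplicative noise rules out sub-exponential tails (Chen et al., 2025). Existing remedies change the run in one of three ways:

1. They tune the step size to $\delta$, under light-tailed noise (Samsonov et al., 2024; Chandak, 2026).
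2. They clip the updates at a level that depends on $\delta$ (Gorbunov et al., 2020).
3. They run about $\log(1/\delta)$ independent copies (Nemirovsky and Yudin, 1983).

The negative results concern individual iterates, so they leave a question open. *If the step sizes are chosen without knowing $\delta$, what confidence does the whole trajectory support?*

We answer this question with an idea of Wang et al. (2025). In Langevin Thompson sampling, they replace repeated inner chains by one continuing chain with a fixed target. Contraction limits the influence of earlier noise, and this upgrades a mean-square bound to an exponential moment bound. We make the same replacement for the independent copies used in confidence boosting. Their exponential moment concerns the error itself, and it needs pathwise contraction and Gaussian-concentrated inputs. Under our assumptions that moment can be infinite, so we bound an exponential moment of the *number of inaccurate blocks* instead.

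**Our contributions** are as follows.

- **Algorithm design.** We give a step-size schedule that does not depend on $\delta$, together with median estimators applied after the run.
- **Tight guarantees for contractions.** We characterize the attainable accuracies by one budget inequality (Theorems 2 and 3). In particular, no schedule is sub-Gaussian at all confidence levels.
- **Smooth and linear problems.** Here a constant step size gives sub-Gaussian bounds (Theorems 4 and 5). For TD(0), the step size $1/2$ works even when rewards have only finite variance (Corollary 6).

## 2 Related Work

**Concentration of SA.** Chen et al. (2025) prove Weibull tails for contractive SA with bounded multiplicative noise, along with the impossibility result above. Chandak (2026) recovers sub-Gaussian tails by letting the steps depend on $\delta$. Agrawal et al. (2026) study the tails of the iterates under heavy-tailed Markovian noise. For linear SA with Polyak–Ruppert averaging, Mou et al. (2020) identify the limiting covariance at a fixed step size. Their high-probability bounds, and those of Durmus et al. (2025) and Samsonov et al. (2024), use bounded or light-tailed data and restrict the step size according to $\delta$.

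**Confidence Boosting.** Medians of independent runs go back to Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016) and Davis et al. (2021). Clipping gives nearly sub-Gaussian streaming bounds (Das et al., 2024). Devroye et al. (2016) study mean estimators that serve many confidence levels at once. Their obstruction comes from an unknown variance and a $\delta$-free estimator. In our lower bound the variance is known and the estimator may use $\delta$. Only the schedule is shared across levels.

**Borrowed Tools.** Deriving exponential occupation bounds from a drift condition is classical (Rosenthal, 1995), and Lemma 1 is a version of that argument. Fan et al. (2021) analyze medians of means along one Markov chain with a spectral gap. Our directional median follows Lugosi and Mendelson (2019). We make its analysis uniform over directions by the Gaussian smoothing of Catoni and Giulini (2017). Our schedule modifies the epoch schedule of Hazan and Kale (2014).

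## 3 Preliminaries

**Contractive SA.** Let $F:\mathbb R^d\to\mathbb R^d$ have fixed point $x^*$. From a deterministic $x_0$, SA runs

$$x_t=x_{t-1}+\alpha_t\big(F(x_{t-1})-x_{t-1}+\xi_t\big),\qquad t=1,\dots,n. \tag{1}$$

A *schedule* is a deterministic sequence $\alpha_t\ge0$. A *readout* is any estimator computed from the trajectory. It may be randomized and may depend on $\delta$. We write $e_t=x_t-x^*$, $u=\log(1/\delta)$, and $\mathcal F_t$ for the history. The letter $C$ denotes universal constants.

**Linear SA.** Given i.i.d. pairs $(A_t,b_t)$ with means $(\bar A,\bar b)$, linear SA estimates $x^*=\bar A^{-1}\bar b$ by

$$x_t=x_{t-1}-\alpha(A_tx_{t-1}-b_t). \tag{2}$$

**Two Medians.** Let $y_1,\dots,y_B$ be points.

The *metric median* is the $y_i$ that is the center of the smallest ball containing more than half of the points. It is defined for any seminorm. Suppose more than half of the points lie within $\varrho$ of $x^*$. Then the smallest radius is at most $2\varrho$, and that ball contains one of these points. Hence the metric median lies within $3\varrho$ of $x^*$.

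The *directional median* minimizes $\sup_{\|v\|=1}|\operatorname{med}_k\langle v,y_k\rangle-\langle v,y\rangle|$ over $y$. Suppose that, for every unit vector $v$, more than half of the points satisfy $|\langle v,y_k-x^*\rangle|\le\varrho$. Then the objective is at most $\varrho$ at $x^*$, so the directional median lies within $2\varrho$ of $x^*$.

## 4 Stochastic Approximation with a Median Readout

### 4.1 Algorithm Design

**Design Intuition.** Let $\mu$ be the contraction gap, and let $\bar\alpha$ be a stable step size. Both are specified in Assumption 1. Put $\tau=1/(\mu\bar\alpha)$. A *block of length $J$* consists of $J$ steps of size $6/(\mu J)$, which is enough to forget most of the inherited error. The usual $1/t$ schedule resembles one block of each dyadic length. We repeat some of these lengths.

> **Algorithm 1 (general contractions).** Input: $n,\mu,\tau$, and weights $w_j\ge0$ with $\sum_{j\ge1}w_j\le1$.
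>
> 1. Create one block for each power of two in $[6\tau,n/8]$.
> 2. Call level $j$ *admissible* if $w_jn\ge48\tau2^j$. For each admissible level, create $2^j$ further blocks of length $J_j$, the largest power of two not exceeding $w_jn/2^{j+2}$.
> 3. Sort all blocks by increasing length, keeping the blocks of each level consecutive. They occupy at most $n/4+n/4$ steps.
> 4. Run (1), spending the remaining steps first with step size $\bar\alpha$ and then following the blocks.
>
> **Readout at level $j$:** the metric median of the final iterates of that level's $2^j$ blocks.

> **Algorithm 2 (smooth or linear problems).** Run $n$ steps with a constant step size $\alpha$.
>
> **Readout for an integer $u\ge1$:** set $B=32u$, $J=\lfloor n/(2B)\rfloor$ and $t_k=n-(B-k)J$. Return a median of the averages
> $$\bar x_k=\frac1J\sum_{t=t_{k-1}}^{t_k-1}x_t,\qquad k=1,\dots,B.$$

**Algorithm Interpretation.** Level $j$ serves the failure probability $e^{-2^j}$, and $w_j$ determines its share of the run. Neither algorithm resets, projects or clips the iterate.

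### 4.2 A Fixed Target for Every Block

All blocks estimate the same point, but they are dependent, because one large shock can spoil several of them. Contraction limits this effect. A shock that spoils $\ell$ blocks must be exponentially large in $\ell$, so finite variance makes it exponentially unlikely. Lemma 1 makes this reasoning precise.

### 4.3 Comparison with Independent Runs

**Markov Chain Structure.** The number of independent runs must be fixed in advance, which commits the user to one confidence level. One continuing chain serves many levels.

**Convergence Analysis.** To reach accuracy $\varepsilon$, each independent run must forget $x_0$. The total cost of this is of order $\tau u\log(\|e_0\|/\varepsilon)$. The continuing chain forgets $x_0$ once. For a single level, the corresponding cost is of order $\tau(u+\log(\|e_0\|/\varepsilon))$.

**Memory Cost.** A readout uses $O(u)$ vectors, as it would with independent runs.

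## 5 Theoretical Analysis

### 5.1 Concentration along One Trajectory

All of our upper bounds use the following lemma, proved in Appendix B.

**Lemma 1 (Exponential moment for inaccurate blocks).** Let $V_0,\dots,V_B$ and $G_1,\dots,G_B$ be nonnegative and adapted to a filtration $(\mathcal G_k)$. Suppose that, for some $c\ge0$,

$$\mathbb EV_0\le c,\qquad \mathbb E[V_k+G_k\mid\mathcal G_{k-1}]\le\frac{c+V_{k-1}}{100}.$$

Then $N=\#\{k:G_k>c\}$ satisfies $\mathbb Ez^N\le2(1+z/100)^B$ for every $z\ge1$. In particular, $\mathbb P(N\ge B/2)\le e^{-B}$ when $B\ge2$.

### 5.2 The Price of Not Knowing $\delta$

**Assumption 1 (Contraction and finite variance).** The map $F$ is $(1-\mu)$-Lipschitz in the Euclidean norm, with $0<\mu\le1$. For some $\sigma>0$ and $\nu\ge0$,

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2+\nu^2\|e_{t-1}\|^2.$$

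We set $\bar\alpha=\mu/(\mu+\nu^2)$ and $\tau=1/(\mu\bar\alpha)$.

**Theorem 2 (Upper bound).** Under Assumption 1, for every admissible level $j$, the readout $\hat x_j$ of Algorithm 1 satisfies

$$\|\hat x_j-x^*\|\le300\,\frac\sigma\mu\sqrt{\frac{2^j}{w_jn}}+3e^{-n/(4\tau)}\|e_0\|$$

with probability at least $1-e^{-2^j}$.

The constraint $\sum_jw_j\le1$ cannot be avoided by any schedule or readout.

**Theorem 3 (Lower bound).** Fix $0<\mu\le1/2$, $\sigma>0$, and any schedule of length $n$. Let $\mathcal J$ be a finite set of positive integers, and let $0<\varepsilon_j\le\sigma/(300\mu)$ for $j\in\mathcal J$. Consider the two-dimensional problems satisfying Assumption 1 with $\nu=0$ and $\|e_0\|\le\sigma/\mu$. Suppose that, for each $j\in\mathcal J$, some readout satisfies

$$\mathbb P(\|\hat x_j-x^*\|>\varepsilon_j)\le e^{-2^j}$$

on all of these problems. Then

$$\sum_{j\in\mathcal J}\frac{2^j\sigma^2}{\mu^2\varepsilon_j^2}\le Cn.$$

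The proofs are in Appendices B and C.

**Remark (The exact price).** Call a sequence $\kappa_j\ge1$ *attainable* if errors $O\big((\sigma/\mu)\sqrt{2^j\kappa_j/n}\big)$ can be guaranteed on any finite set of levels by a single schedule, for all large $n$. The implied constant must not depend on the set of levels. Theorems 2 and 3 show that

$$(\kappa_j)\text{ is attainable}\iff\sum_j1/\kappa_j<\infty.$$

Thus $\kappa_j=j\log^2(j+2)$ is attainable, while $\kappa_j=j$ and the sub-Gaussian choice $\kappa_j=1$ are not. Since $j=\log_2\log(1/\delta)$, this gives the factor stated in the abstract.

**Remark (Other norms).** Theorem 2 uses only the drift inequality (3) in Appendix A, so it holds in any norm satisfying that inequality. Chen et al. (2020) construct such norms for non-Euclidean contractions, including the Q-learning operator.

### 5.3 Smooth and Linear Problems

The lower bound hides a small nonlinear perturbation near the fixed point. Smoothness excludes this, and averaging then removes the price.

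**Theorem 4 (Smooth operators).** Suppose Assumption 1 holds and, for some matrix $D$,

$$\|F(x)-x^*-D(x-x^*)\|\le L\|x-x^*\|^2\quad\text{for all }x.$$

Let $\alpha\le\bar\alpha$ and $e^{-\mu\alpha n/2}\|e_0\|^2\le\sigma^2\alpha/\mu$. For every integer $1\le u\le\mu\alpha n/1000$, Algorithm 2 with the metric median satisfies

$$\|\hat x-x^*\|\le C\left(\frac\sigma\mu\sqrt{\frac un}+\frac{L\sigma^2\alpha}{\mu^2}\right)$$

with probability at least $1-e^{-u}$.

For large $n$, the single step size $\alpha=1/(\mu\sqrt n)$ therefore gives error $O(\sqrt{u/n})$ at every level $u\le\sqrt n/1000$.

For linear problems we obtain a wider range of $u$ and a bound in terms of the covariance.

**Assumption 2 (Mean-square contraction).** The pairs $(A_t,b_t)$ have finite second moments. For some $\tau\ge1$, the matrices $M_t=I-\alpha A_t$ satisfy $\mathbb E\|M_tx\|^2\le(1-1/\tau)\|x\|^2$ for all $x$.

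Let $\zeta_t=b_t-A_tx^*$, $\Gamma=\mathbb E\zeta_t\zeta_t^\top$ and $\tilde A_t=A_t-\bar A$. Define $\mathcal T(X)=\mathbb E[M_tXM_t^\top]$ and $\mathcal S(X)=\mathbb E[\tilde A_tX\tilde A_t^\top]$. For $0\le s\le1/(2\tau)$, set

$$\Lambda_s=\alpha^2\sum_{i\ge0}e^{si}\mathcal T^i(\Gamma),\qquad \Sigma_s=\bar A^{-1}\big(\Gamma+\mathcal S(\Lambda_s)\big)\bar A^{-\top}.$$

The matrix $\Sigma_0$ is the limiting covariance of Polyak–Ruppert averaging identified by Mou et al. (2020), and $\Sigma_s$ decreases to $\Sigma_0$ as $s\downarrow0$.

**Theorem 5 (Linear SA).** Under Assumption 2, let $1\le u\le n/(1000\tau)$ be an integer, and put $s=500u/n$. Algorithm 2 with the directional median satisfies

$$\|\hat x-x^*\|\le C\left(\sqrt{\frac{\operatorname{tr}\Sigma_s}{n}}+\sqrt{\frac{\|\Sigma_s\|\,u}{n}}+e^{-n/(4\tau)}\|e_0\|\right)$$

with probability at least $1-e^{-u}$.

Theorems 4 and 5 are proved in Appendix D.

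**Remark (Gaussian benchmark).** Up to constants, the first two terms equal the $(1-\delta)$-quantile of the norm of $\mathcal N(0,\Sigma_s/n)$. There is no factor $\log n$ or $\log d$. The readout needs neither $\tau$ nor the covariance.

**Remark (The range of $u$ is optimal).** Take $d=1$, $\alpha=1$, $\tau\ge2$, $A_t\sim\operatorname{Bernoulli}(1/\tau)$, $b_t=A_tx^*$, $x_0=0$ and $x^*=\pm1$. Then $\Sigma_s=0$. The trajectory stays at zero with probability at least $e^{-2n/\tau}$. For one of the two signs, any readout therefore errs by at least $1$ with probability at least $e^{-2n/\tau}/2$.

## 6 Application to Temporal-Difference Learning

Let $(S_t,R_t,S_t')$ be i.i.d. transitions of a Markov reward process with discount $\gamma\in[0,1)$, where $S_t$ has the stationary law. Let $\phi_t$ and $\phi_t'$ be the features of the two states. Assume that features have norm at most one and that $\Phi=\mathbb E\phi_t\phi_t^\top\succeq\lambda I$ with $\lambda>0$.

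TD(0) is recursion (2) with $A_t=\phi_t(\phi_t-\gamma\phi_t')^\top$ and $b_t=R_t\phi_t$. Write $\|x\|_\Phi^2=x^\top\Phi x$, and assume

$$\sigma^2=\mathbb E\big(R_t+\gamma\langle\phi_t',x^*\rangle-\langle\phi_t,x^*\rangle\big)^2<\infty.$$

**Corollary 6 (TD(0) with a universal step size).** Run TD(0) with $\alpha=1/2$. For every integer $1\le u\le(1-\gamma)\lambda n/2000$, Algorithm 2 with the metric median in $\|\cdot\|_\Phi$ satisfies

$$\|\hat x-x^*\|_\Phi\le\frac{C\sigma}{1-\gamma}\sqrt{\frac{u}{\lambda n}}+Ce^{-(1-\gamma)\lambda n/8}\|e_0\|$$

with probability at least $1-e^{-u}$.

The proof is in Appendix E. For accuracy $\varepsilon\le\|e_0\|$, the sample complexity is

$$O\left(\frac{\sigma^2\log(1/\delta)}{(1-\gamma)^2\lambda\varepsilon^2}+\frac{\log(1/\delta)+\log(\|e_0\|/\varepsilon)}{(1-\gamma)\lambda}\right).$$

In contrast with Samsonov et al. (2024), rewards may be unbounded, and the step size depends on none of $\delta$, $n$ and $\gamma$.

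If $\Phi$ is unknown, use the empirical second-moment matrix $\hat\Phi$ in the median. When $\Phi/2\preceq\hat\Phi\preceq2\Phi$, the error bound at most doubles. By the matrix Chernoff inequality (Tropp, 2012), this event fails with probability at most $2de^{-\lambda n/8}$.

## 7 Conclusion and Outlook

Under finite variance, one continuing SA trajectory can replace the independent runs used for confidence boosting. For general contractions, different confidence levels compete for the steps of the schedule, and Theorems 2 and 3 determine the tradeoff up to constants. For smooth and linear problems, the levels can share the same steps.

The results have limits. The lower bound concerns recursion (1) with deterministic steps and uses heavy-tailed noise. It does not cover clipping, adaptive steps or bounded noise. We do not treat Markovian sampling, claim an efficient implementation of the directional median, or optimize constants.

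## Appendix A. Notations

For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite (PSD) order.

**Mean-square drift.** Under Assumption 1, let $\alpha_t\le\bar\alpha\le1$. The conditional mean of $e_t$ has norm at most $(1-\mu\alpha_t)\|e_{t-1}\|$. Since $\alpha_t(\mu^2+\nu^2)\le\mu$,

$$\mathbb E[\|e_t\|^2\mid\mathcal F_{t-1}]\le(1-\mu\alpha_t)\|e_{t-1}\|^2+\sigma^2\alpha_t^2. \tag{3}$$

Iterating over $m$ steps of constant size $\alpha$ gives

$$\mathbb E[\|e_{t+m}\|^2\mid\mathcal F_t]\le e^{-\mu\alpha m}\|e_t\|^2+\sigma^2\alpha/\mu. \tag{4}$$

**Blocks of Algorithm 2.** Write $Z_k=\bar x_k-x^*$ and $\mathcal G_k=\mathcal F_{t_k}$. Whenever $n\ge1000u$, we have $t_0\ge n/2$ and $J\ge n/(70u)$.

## Appendix B. Proof of Concentration along One Trajectory

**Proof Structure.** We first prove Lemma 1 with a supermartingale. We then check its hypotheses on each level of Algorithm 1.

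*Proof of Lemma 1.* If $c=0$, all the variables vanish almost surely. Otherwise rescale so that $c=1$. Pointwise,

$$(1+V_k)z^{\mathbf 1\{G_k>1\}}\le1+zG_k+zV_k.$$

The conditional expectation of the right side is at most $(1+z/100)(1+V_{k-1})$. Let $N_k=\#\{i\le k:G_i>1\}$. It follows that

$$(1+V_k)\,z^{N_k}(1+z/100)^{-k}$$

is a supermartingale, and its initial mean is at most $2$. This proves the moment bound. Taking $z=100$, Markov's inequality gives $\mathbb P(N\ge B/2)\le2\cdot5^{-B}\le e^{-B}$ for $B\ge2$. ∎

*Proof of Theorem 2.* Every block has length at least $6\tau$, so all steps are at most $\bar\alpha$. The first block is shorter than $12\tau$, and consecutive lengths differ by a factor of at most two. Hence each block's step size is at least half the preceding step size.

Let $\iota=e^{-n/(2\tau)}\|e_0\|^2$. We claim that, at the start of any block with step size $\alpha$,

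$$\mathbb E\|e_t\|^2\le\iota+4\sigma^2\alpha/\mu. \tag{5}$$

The initial phase has at least $n/2$ steps. By (4), it ends with mean-square error at most $\iota+\sigma^2\bar\alpha/\mu$, which proves (5) for the first block. If (5) holds at the start of a block, the mean-square error at its end is at most

$$\iota+(4e^{-6}+1)\sigma^2\alpha/\mu\le\iota+2\sigma^2\alpha/\mu.$$

This proves (5) for the next block.

Now fix an admissible level $j$, with step size $\alpha=6/(\mu J_j)$. Let $V_0$ be the squared error before its first block, and let $V_k=G_k$ be the squared error after its $k$th block. Put $c=\iota+200\sigma^2\alpha/\mu$. Then $\mathbb EV_0\le c$ by (5). Conditionally on the history before block $k$, inequality (4) bounds the mean of $V_k+G_k$ by

$$2e^{-6}V_{k-1}+2\sigma^2\alpha/\mu\le(c+V_{k-1})/100.$$

Apply Lemma 1 with $B=2^j$. With probability at least $1-e^{-2^j}$, more than half of the final iterates lie within $\sqrt c$ of $x^*$. The median then lies within $3\sqrt c$. Finally, $J_j\ge w_jn/2^{j+3}$ gives

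$$c\le\iota+\frac{9600\,\sigma^22^j}{\mu^2w_jn}.\qquad∎$$

## Appendix C. Proof of the Lower Bound

**Proof Structure.** We build two problems that differ only inside a ball of radius $r$. Steps much larger than $r^2$ inject enough noise to keep the iterate outside this ball. Much smaller steps can be offset by rare shocks. Each accuracy therefore requires steps of its own size, and we sum these requirements.

Rescale lengths so that $\sigma=2\mu$. Then $\varepsilon_j\le1/150$. Put $\beta_t=2\mu\alpha_t$ and

$$\Psi(a)=\sum_{t:\,0<\beta_t<a}\beta_t\log(ea/\beta_t).$$

**Lemma 7 (One confidence level).** Let $u\ge2$ and $1152\varepsilon^2<a\le1/8$. If a readout has error at most $\varepsilon$ with probability at least $1-e^{-u}$ on the problems of Theorem 3, then $u\le34\Psi(a)$.

*Proof.* Set $r=\sqrt{a/32}$, so that $6\varepsilon<r\le1/16$.

*Step 1: two problems.* Let $v_0=(1,0)$ and $x_0=v_0/2$. Define

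$$F_0(x)=(1-2\mu)x,\qquad F_1(x)=F_0(x)+\mu(r-\|x\|)_+v_0.$$

Both maps are $(1-\mu)$-Lipschitz. Their fixed points are $0$ and $(r/3)v_0$, which are more than $2\varepsilon$ apart.

Let $U_t$ be i.i.d. With probability $1-2a$, set $U_t=1/2$. Otherwise set $U_t=P/(16r)$, where $\mathbb P(P\ge p)=p^{-3}$ for $p\ge1$. Then $U_t\ge1/2$ and

$$\mathbb EU_t^2\le\frac14+\frac{2a\cdot3}{256r^2}=1.$$

In both problems let $\xi_t=\sigma\eta_tU_t\,q(x_{t-1})$. Here the $\eta_t$ are independent uniform signs, and $q(x)$ is $x/\|x\|$ rotated by a right angle, with $q(0)=v_0$. Both problems belong to the class in Theorem 3.

Couple the two runs through the same $(\eta_t,U_t)$ and the same readout randomness. Let $\mathcal E$ be the event that the run for $F_0$ has $\|x_t\|\ge r$ for all $t\le n$. On $\mathcal E$ the trajectories coincide, so the readout fails on at least one problem. Therefore

$$\mathbb P(\mathcal E)\le2e^{-u}. \tag{6}$$

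*Step 2: a sufficient condition for $\mathcal E$.* Under $F_0$, orthogonality gives

$$\|x_t\|^2=(1-\beta_t)^2\|x_{t-1}\|^2+\beta_t^2U_t^2.$$

Let $z_t=\min\{\|x_t\|^2,4r^2\}$, so $z_0=4r^2$. Steps with $\beta_t=0$ change nothing. The other steps are of two kinds.

- If $\beta_t\ge a=32r^2$, then $\|x_t\|^2\ge z_{t-1}-2\beta_tz_{t-1}+\beta_t^2/4\ge z_{t-1}$. Hence $z_t\ge z_{t-1}$.
- If $0<\beta_t<a$, call the step *small*. Then $z_t\ge(1-\beta_t)^2z_{t-1}$. Call a small step a *shock* if $\beta_tU_t\ge2r$. A shock gives $z_t=4r^2$.

Group the small steps in time order, closing a group as soon as its sum of $\beta_t$ reaches $1/8$. Every group has sum at most $1/4$, and only the last group can remain unclosed.

Suppose every closed group contains a shock. At any time, the small steps since the last shock, or since time zero, lie in at most two groups. Their sum is at most $1/2$, so $\prod(1-\beta_t)\ge1/2$ over these steps. Hence $z_t\ge r^2$ throughout, and $\mathcal E$ holds.

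*Step 3: probability of the shocks.* A small step is a shock with probability at least $2a(\beta_t/a)^3=2\beta_t(\beta_t/a)^2$. Consider a closed group with sum $m\in[1/8,1/4]$. We use $1-e^{-x}\ge x/2$ on $[0,1]$ and then Jensen's inequality. The group contains a shock with probability at least

$$\sum_t\beta_t\Big(\frac{\beta_t}a\Big)^2\ge m\exp\Big(-\frac2m\sum_t\beta_t\log\frac a{\beta_t}\Big)\ge\exp\Big(-17\sum_t\beta_t\log\frac{ea}{\beta_t}\Big),$$

where the sums run over the group. The last step uses $2/m\le16$ and $\log(1/m)\le\log8\le17m$.

The groups are deterministic and disjoint, so these events are independent. Thus $\mathbb P(\mathcal E)\ge e^{-17\Psi(a)}$. By (6), $17\Psi(a)\ge u-\log2\ge u/2$. ∎

*Proof of Theorem 3.* The function $x\log(e/x)$ increases on $(0,1]$. Summing over all $a$ that are integer powers of two therefore gives

$$\sum_a\frac{\Psi(a)}a=\sum_{t:\beta_t>0}\ \sum_{a>\beta_t}\frac{\beta_t}a\log\frac{ea}{\beta_t}\le n\sum_{i\ge0}2^{-i}(1+i\log2)\le4n.$$

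Let $a_j$ be the power of two in $(1152\varepsilon_j^2,2304\varepsilon_j^2]$. Since $\varepsilon_j\le1/150$, we have $a_j\le1/8$. Lemma 7 gives $2^j\le34\Psi(a_j)$.

A sum of distinct powers of two is at most twice its largest term. Hence $\sum_{j:a_j=a}2^j\le68\Psi(a)$ for each $a$, and

$$\sum_{j\in\mathcal J}\frac{2^j}{\varepsilon_j^2}\le2304\sum_{j\in\mathcal J}\frac{2^j}{a_j}\le2304\cdot68\cdot4n.$$

In our units $\sigma^2/\mu^2=4$, which completes the proof. ∎

## Appendix D. Proofs for Smooth and Linear Problems

### D.1 Smooth Operators

*Proof of Theorem 4.* The matrix $D$ is the derivative of $F$ at $x^*$, so $\|(I-D)^{-1}\|\le1/\mu$. Summing (1) over block $k$ gives

$$(I-D)Z_k=\frac{e_{t_{k-1}}-e_{t_k}}{\alpha J}+\frac1J\sum_{t=t_{k-1}+1}^{t_k}(\xi_t+\rho_t),\qquad\|\rho_t\|\le L\|e_{t-1}\|^2.$$

Put $\omega=\sigma^2\alpha/\mu$, $V_k=\|e_{t_k}\|^2$ and $m=V_{k-1}+\omega$. By (4), every mean-square error in the block is at most $m$, conditionally on $\mathcal G_{k-1}$. The $\xi_t$ are martingale differences, so

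$$\mu\,\mathbb E[\|Z_k\|\mid\mathcal G_{k-1}]\le\frac{2\sqrt m}{\alpha J}+\sqrt{\frac{\sigma^2+\nu^2m}J}+Lm.$$

We have $\mu\alpha J\ge14$, $\nu^2\le\mu/\alpha$ and $m\ge\omega$. The first two terms therefore total at most $4\sigma\sqrt{m/(\omega J)}$. It follows that

$$\mathbb E[\|Z_k\|\mid\mathcal G_{k-1}]\le\frac m\omega\varrho,\qquad\text{where }\varrho=\frac1\mu\Big(\frac{4\sigma}{\sqrt J}+L\omega\Big).$$

Set $G_k=\omega\|Z_k\|/(200\varrho)$ and $c=200\omega$. The condition on $e_0$ gives $\mathbb EV_0\le2\omega\le c$. Also,

$$\mathbb E[V_k+G_k\mid\mathcal G_{k-1}]\le e^{-14}V_{k-1}+\omega+\frac{V_{k-1}+\omega}{200}\le\frac{c+V_{k-1}}{100}.$$

By Lemma 1, with probability at least $1-e^{-u}$, more than half of the blocks have $\|Z_k\|\le40000\varrho$. The median guarantee and $J\ge n/(70u)$ finish the proof. ∎

### D.2 Linear Problems

**Proof Structure.** We construct a drift function for each fixed direction. Lemma 1 then gives an exponential moment in that direction. Gaussian smoothing makes the bound uniform over directions without requiring independent blocks.

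Throughout, the assumptions of Theorem 5 hold. Then $J\ge14\tau$, $s\le1/(2\tau)$ and $e^{sJ}\ge200$. The matrix $\bar M=I-\alpha\bar A$ satisfies $\|\bar M\|^2\le1-1/\tau$, so $\bar A$ is invertible. For PSD $X$, we have $\operatorname{tr}\mathcal T(X)\le(1-1/\tau)\operatorname{tr}X$. Define

$$Y=\alpha^{-2}\bar A^{-1}\Lambda_s\bar A^{-\top},\qquad\Xi=\Sigma_s+Y/J.$$

**Lemma 8 (Directional drift).** There is a deterministic PSD matrix $Q_0$ with $\operatorname{tr}Q_0\le800e^{-n/(2\tau)}\|e_0\|^2$ such that the following holds for $Q=5\cdot10^5\,\Xi/J+Q_0$. For every $v\in\mathbb R^d$, some nonnegative quadratic form $V_v$ satisfies $\mathbb EV_v(e_{t_0})\le v^\top Qv$ and

$$\mathbb E\big[V_v(e_{t_k})+\langle v,Z_k\rangle^2\mid\mathcal G_{k-1}\big]\le\frac{v^\top Qv+V_v(e_{t_{k-1}})}{100}.$$

*Proof.* The errors obey $e_t=M_te_{t-1}+\alpha\zeta_t$. Since the data are i.i.d., it suffices to study one block started from a fixed error $x$. Decompose its errors as $h_t+g_t$, where

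$$h_t=M_t\cdots M_1x,\qquad g_t=M_tg_{t-1}+\alpha\zeta_t,\qquad g_0=0.$$

Let $Hx$ and $\bar g$ be the averages of $h_t$ and $g_t$ over $0\le t<J$. Summing the two recursions gives

$$\bar AHx=\frac{x-h_J}{\alpha J}-\frac1J\sum_{t=1}^J\tilde A_th_{t-1},\qquad
\bar A\bar g=-\frac{g_J}{\alpha J}+\frac1J\sum_{t=1}^J(\zeta_t-\tilde A_tg_{t-1}). \tag{7}$$

Both sums consist of martingale differences.

*Step 1: second moments.* The vector $g_{t-1}$ is centered and independent of $(A_t,b_t)$, so its cross terms with $\zeta_t$ vanish. Hence

$$\mathbb Eg_tg_t^\top=\alpha^2\sum_{i<t}\mathcal T^i(\Gamma)\preceq\Lambda_0\preceq\Lambda_s.$$

The second identity in (7) now yields

$$\mathbb E\bar g\bar g^\top\preceq2\Xi/J. \tag{8}$$

Let $\mathcal H(X)=\mathbb E[HXH^\top]$. For PSD $X$, Jensen's inequality gives $\operatorname{tr}\mathcal H(X)\le\operatorname{tr}X$. The first identity in (7) gives

$$\bar A\,\mathcal H(X)\bar A^\top\preceq\frac{3(X+\mathcal T^JX)}{\alpha^2J^2}+\frac3{J^2}\sum_{t=0}^{J-1}\mathcal S(\mathcal T^tX).$$

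Since $\mathcal T\Lambda_s=e^{-s}(\Lambda_s-\alpha^2\Gamma)\preceq\Lambda_s$, we obtain

$$\mathcal H(\Lambda_s)\preceq6\Xi/J. \tag{9}$$

*Step 2: the drift function.* Define

$$\mathcal P(X)=\sum_{\ell\ge0}200^\ell\,\mathcal T^{\ell J}(X),\qquad V_v(x)=200\,v^\top\mathcal H\big(\mathcal P(xx^\top)\big)v.$$

Because $200e^{-J/\tau}\le1/2$, the series converges and $\operatorname{tr}\mathcal P(X)\le2\operatorname{tr}X$ for PSD $X$. The identity $\mathcal P(X)=X+200\mathcal P(\mathcal T^JX)$ implies

$$\mathbb E\big[V_v(h_J)+\langle v,Hx\rangle^2\big]=V_v(x)/200. \tag{10}$$

Since $e^{sJ}\ge200$,

$$\mathcal P(\Lambda_0)=\alpha^2\sum_{i\ge0}\Big(\sum_{0\le\ell\le i/J}200^\ell\Big)\mathcal T^i(\Gamma)\preceq2\Lambda_s.$$

Together with (9), this gives, for every $t\ge0$,

$$\mathbb EV_v(g_t)\le2400\,v^\top\Xi v/J. \tag{11}$$

*Step 3: conclusion.* A nonnegative quadratic form $f$ satisfies $f(y+y')\le2f(y)+2f(y')$. By (8), (10) and (11),

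$$\mathbb E\big[V_v(h_J+g_J)+\langle v,Hx+\bar g\rangle^2\big]\le\frac{V_v(x)}{100}+\frac{4804\,v^\top\Xi v}J.$$

This proves the drift inequality.

For the initial bound, apply the same decomposition to the first $t_0$ steps. Set $Q_0=400\,\mathcal H(\mathcal P(\mathcal T^{t_0}(e_0e_0^\top)))$. Then (11) gives

$$\mathbb EV_v(e_{t_0})\le v^\top Q_0v+4800\,v^\top\Xi v/J\le v^\top Qv.$$

The bound on $\operatorname{tr}Q_0$ follows from $t_0\ge n/2$. ∎

*Proof of Theorem 5.* Let $N(v)=\#\{k:\langle v,Z_k\rangle^2>v^\top Qv\}$. Lemmas 1 and 8, with $z=e$ and $B=32u$, give

$$\mathbb Ee^{N(v)}\le2e^{0.87u}\le e^{1.6u}\quad\text{for every }v.$$

Write $\pi_v=\mathcal N(v,I/(2u))$. By Fubini's theorem and Markov's inequality, the event

$$\int e^{N(\theta)}\,\pi_0(d\theta)\le e^{2.6u}$$

has probability at least $1-e^{-u}$. We work on this event. For a unit vector $v$, we have $\operatorname{KL}(\pi_v\|\pi_0)=u$. The Donsker–Varadhan inequality therefore gives, for all unit vectors simultaneously,

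$$\int N\,d\pi_v\le\operatorname{KL}(\pi_v\|\pi_0)+\log\int e^N\,d\pi_0\le3.6u.$$

Put $\varrho^2=4\big(\|Q\|+\operatorname{tr}Q/(2u)\big)$. Under $\theta\sim\pi_v$, Markov's inequality gives $\theta^\top Q\theta\le\varrho^2$ with probability at least $3/4$. If $|\langle v,Z_k\rangle|>\varrho$, then symmetry of $\theta-v$ gives $|\langle\theta,Z_k\rangle|>\varrho$ with probability at least $1/2$. Each such block thus contributes at least $1/4$ to $\int N\,d\pi_v$.

There are therefore at most $14.4u<B/2$ such blocks, for every unit vector $v$. The directional median satisfies $\|\hat x-x^*\|\le2\varrho$.

It remains to replace $\Xi$ by $\Sigma_s$. We have

$$\Lambda_s=\alpha^2\Gamma+e^s\big(\bar M\Lambda_s\bar M^\top+\alpha^2\mathcal S(\Lambda_s)\big).$$

Since $\bar M$ commutes with $\bar A^{-1}$, it follows that $Y\preceq e^s(\bar MY\bar M^\top+\Sigma_s)$. Also, $e^s\le2$ and $e^s(1-1/\tau)\le1-1/(2\tau)$. Taking traces and operator norms gives

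$$\operatorname{tr}Y\le4\tau\operatorname{tr}\Sigma_s,\qquad\|Y\|\le4\tau\|\Sigma_s\|.$$

As $J\ge14\tau$, we get $\operatorname{tr}\Xi\le2\operatorname{tr}\Sigma_s$ and $\|\Xi\|\le2\|\Sigma_s\|$. Substituting these bounds and $J\ge n/(70u)$ into $2\varrho$ proves the theorem. ∎

## Appendix E. Proof for Temporal-Difference Learning

*Proof of Corollary 6.* Put $a=(1-\gamma)\lambda$. For a fixed $x$, let $p=\langle\phi_t,x\rangle$ and $p'=\langle\phi_t',x\rangle$. Stationarity gives $\mathbb Ep^2=\mathbb Ep'^2=\|x\|_\Phi^2$. Hence

$$x^\top\bar Ax=\mathbb Ep(p-\gamma p')\ge(1-\gamma)\|x\|_\Phi^2\ge a\|x\|^2, \tag{12}$$

$$\mathbb E\|A_tx\|^2\le\mathbb E(p-\gamma p')^2=2x^\top\bar Ax-(1-\gamma^2)\|x\|_\Phi^2\le2x^\top\bar Ax. \tag{13}$$

The identity in (13) is a form of the decomposition used by Liu and Olshevsky (2021). With $\alpha=1/2$, we obtain $\mathbb E\|M_tx\|^2\le\|x\|^2-\frac12x^\top\bar Ax$. Assumption 2 therefore holds with $\tau=2/a$.

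We have $\operatorname{tr}\Gamma\le\sigma^2$. Taking traces in $e^{-s}\Lambda_s=e^{-s}\Gamma/4+\mathcal T\Lambda_s$ gives

$$\tfrac12\operatorname{tr}(\bar A\Lambda_s)\le\frac{\sigma^2}4+s\operatorname{tr}\Lambda_s\le\frac{\sigma^2}4+\tfrac14\operatorname{tr}(\bar A\Lambda_s),$$

where the last step uses $s\le a/4$ and (12). Thus $\operatorname{tr}(\bar A\Lambda_s)\le\sigma^2$. By (12) and (13), $\operatorname{tr}\Lambda_s\le\sigma^2/a$ and $\operatorname{tr}\mathcal S(\Lambda_s)\le2\sigma^2$. Since $aJ\ge28$,

$$\operatorname{tr}(\bar A\,\Xi\bar A^\top)\le3\sigma^2+\frac{4\sigma^2}{aJ}\le4\sigma^2.$$

Inequality (12) also gives $(1-\gamma)\|x\|_\Phi^2\le\|x\|_\Phi\|\bar Ax\|/\sqrt\lambda$. Therefore $\|\Phi^{1/2}\bar A^{-1}\|\le1/((1-\gamma)\sqrt\lambda)$, and

$$\operatorname{tr}(\Phi\,\Xi)\le\frac{4\sigma^2}{(1-\gamma)^2\lambda}.$$

Sum the inequalities of Lemma 8 over the columns $v$ of $\Phi^{1/2}$. Lemma 1 then applies with $G_k=\|Z_k\|_\Phi^2$ and $c=\operatorname{tr}(\Phi Q)$. With probability at least $1-e^{-u}$, the metric median lies within $3\sqrt c$ of $x^*$ in $\|\cdot\|_\Phi$. The bounds $\|\Phi\|\le1$ and $J\ge n/(70u)$ complete the proof. ∎
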